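# Minimal Joule Losses in Memristive Switching by Passive Pulse Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control reduces the Joule heat released in an ideal memristor, but a resistive circuit that shapes the optimal pulse from a fixed supply loses more than the device saves. We ask how much can be saved when the pulse comes instead from the free and complete discharge of a passive, linear, time-invariant circuit with arbitrarily many ideal elements. For every ideal memristor, the infimum of the total heat lies between one half of the constant-voltage heat and the whole of it, and both bounds are sharp. We derive a necessary and sufficient condition for a Lipschitz protocol with nonzero final current to be delivered with vanishing waste. The optimal constant-power protocol meets this condition for all monotone memristors with resistance ratio up to 4, and the number 4 cannot be increased. For the linear memristor, the condition holds at every ratio when the resistance falls, but only up to a critical ratio, between 10 and 70, when it rises. For a memristance that falls as the $p$th power of the charge, we find the minimal heat exactly in the limit of a large ratio. Above $p=2$, the optimum in this limit is the discharge of a single capacitor.

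## I. Introduction

The energy needed to write a memristive device is spent in two places: in the device and in the circuit that drives it. A driving protocol saves energy only if it reduces the sum of the two.

We consider first-order memristive devices [1],

$$V=R_M(x)I,\qquad \dot x=f(x,V),\tag{1}$$

where $V$ is the voltage, $I$ is the current, and $x$ is the internal state. In an ideal memristor [2], $x$ is the charge $q$, so that $\dot q=I$. Throughout, $R_M$ is Lipschitz and bounded between two positive constants. For nonideal devices, $f$ is also Lipschitz. Explicit formulas for $R_M$ are assumed to hold in a neighborhood of the switching interval. A transition is called SET if the resistance falls and RESET if it rises. The ratio of the largest resistance to the smallest during the transition is denoted by $\rho$.

Let an ideal memristor be switched from $q_i$ to $q_f>q_i$ in time $T$. Put $\Delta q=q_f-q_i$ and $\Delta\varphi=\int_{q_i}^{q_f}R_M\,dq$, and define

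$$Q_0=\frac{\Delta q\,\Delta\varphi}{T},\qquad Q_{opt}=\frac1T\Big(\int_{q_i}^{q_f}\sqrt{R_M}\,dq\Big)^2.\tag{2}$$

Here $Q_0$ is the heat at constant voltage, and also at constant current. Slipko and Pershin [3] showed that the heat in the device is minimized at constant power, which gives $Q_{opt}$. For a linear memristance, they found that $Q_{opt}/Q_0\to8/9$ as $\rho\to\infty$. Their approach has been extended to general first-order models [4], fractional dynamics [5], and programming by dynamical attractors [6].

These works count only the heat in the device. A dissipative regulator that forms the pulse from a fixed supply draws at least $\Delta q\max V\ge Q_0$. For the protocol that achieves $8Q_0/9$, this bound is $4Q_0/3$. It is therefore natural to ask whether the optimal pulse can form by itself. Can one store the energy $Q_{opt}$ in a passive circuit, connect the memristor, and let the circuit run down?

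We answer this question for linear time-invariant circuits, in the limit of complete discharge. Our results are:

- sharp bounds $Q_0/2\le Q_{pas}\le Q_0$ on the least total heat $Q_{pas}$ for any ideal memristor (Theorem 1);
- an exact criterion for a Lipschitz protocol with $I(T)\neq0$ to be delivered without waste (Theorem 2);
- the sharp range $\rho\le4$ in which $Q_{pas}=Q_{opt}$ for all monotone memristors (Theorem 3);
- the value of $Q_{pas}$ for the SET of power-law memristors, at all $\rho$ for exponents $p\le2$ and as $\rho\to\infty$ for $p>2$ (Theorem 4);
- an asymmetry between SET and RESET in linear memristors and threshold devices (Theorems 5 and 6).

Pulse-forming networks are classical [7] and have been designed for time-varying loads [8]. The complete discharge of a capacitor into a time-varying impedance appears in [9], and a capacitor is used to test ideal memristors in [10]. We are not aware of earlier bounds on switching energy that hold over all such circuits. Two of our tools have known origins. Applying Tellegen's theorem to linearly transformed signals is an idea from [11]. The positivity condition in Theorem 2 is a continuous-time relative of the Toeplitz test in model validation [12] and of Krein's extension theorem [13].

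Sec. II develops the general theory, first for ideal memristors and then for memristive systems. Sec. III applies it to specific devices. The scope of the results is discussed in Sec. IV.

## II. Switching by free discharge

### A. Passive generators

Consider a one-port made of finitely many linear resistors, capacitors, inductors, ideal transformers, and gyrators. Collect the quantities $\sqrt C\,V_C$ and $\sqrt L\,I_L$ in a vector $z$, so that the stored energy is $|z|^2/2$. Let $I$ be the current leaving the port.

Kirchhoff's laws and the element relations confine $\xi=(\dot z,z,V,I)$ to a fixed linear subspace $\mathcal L$. By Tellegen's theorem,

$$D(\xi):=-z\cdot\dot z-VI\ge0\quad\text{for all }\xi\in\mathcal L,\tag{3}$$

where $D$ is the power lost in the resistors. We call any finite-dimensional subspace with property (3) a *passive generator*.

A *discharge* is a solution of $\xi(t)\in\mathcal L$ and Eq. (1) on $[0,T]$, with $\xi\in L^2$ and the given initial device state. The vector $z(0)$ is arbitrary. The initial energy $E=|z(0)|^2/2$ satisfies

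$$E=\int_0^TVI\,dt+\int_0^TD\,dt+\tfrac12|z(T)|^2.\tag{4}$$

Since $VI\ge0$, the norm $|z(t)|$ is nonincreasing.

For an ideal memristor, define

$$Q_{pas}=\inf\big\{\liminf E_n:\ q_n(T)\to q_f,\ |z_n(T)|\to0\big\}.\tag{5}$$

The infimum is over sequences of discharges, and the generator may depend on $n$. By Eq. (4), $Q_{pas}$ is the least total Joule heat in the device and the generator together. The Cauchy–Schwarz inequality gives $Q_{pas}\ge Q_{opt}$.

A *protocol* is a pair $(V,I)$ satisfying Eq. (1). It is *realizable* if some sequence of discharges has $(V_n,I_n)\to(V,I)$ in $L^2$ and $E_n\to\int_0^TVI\,dt$. The last two terms of Eq. (4) then tend to zero. For an ideal memristor, the heat of any realizable protocol from $q_i$ to $q_f$ is thus an upper bound on $Q_{pas}$. Moreover,

$$Q_{pas}=Q_{opt}\iff\text{the constant-power protocol is realizable.}\tag{6}$$

To prove the forward implication, take a sequence in Eq. (5) with $E_n\to Q_{opt}$. The functions $\sqrt{R_M(q_n)}\,I_n$ have integrals tending to $\sqrt{TQ_{opt}}$ and squared norms at most $E_n$. They therefore converge in $L^2$ to the constant $\sqrt{Q_{opt}/T}$. Integration shows that $q_n$ converges uniformly to the optimal trajectory, and the convergence of $I_n$ and $V_n$ follows.

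### B. Ideal memristors

#### 1) Lower bounds

Being linear, $\mathcal L$ contains $\int_t^T\xi\,dt'$. Applying Eq. (3) to this vector gives

$$\int_t^TV\,dt'\int_t^TI\,dt'\le\big(z(t)-z(T)\big)\cdot\int_t^Tz\,dt'\le\big(|z(t)|+|z(T)|\big)\int_t^T|z|\,dt'.\tag{7}$$

At $t=0$, the left-hand side equals $TQ_0$ if $q(T)=q_f$. The right-hand side never exceeds $4ET$. Along a sequence in Eq. (5) with bounded $E_n$, it is at most $2E_nT+o(1)$. Hence $Q_{pas}\ge Q_0/2$.

Now suppose that the sequence realizes the constant-power protocol. Then $|z_n(t)|^2\to2Q_{opt}(1-t/T)$ uniformly, and Eq. (7) gives $Q_0\le\frac43Q_{opt}$.

#### 2) Upper bound

The following generator imitates a charged transmission line of impedance $r=\Delta\varphi/\Delta q$ whose reflected wave is absorbed. Its states are the functions $e(t)=P(t)\exp(-t/T)$ on $[0,\infty)$, where $P$ is a polynomial of degree at most $n$. Set

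$$|e|^2=\frac1{2r}\int_0^\infty e^2\,dt,\qquad \mathcal L=\{(e',\,e,\,e(0)-rI,\,I)\}.$$

Then $D=(e(0)-2rI)^2/(4r)\ge0$. A passive state-space system of this kind can be built from the elements listed above [14]. Its trajectories are $z(t)=e(t+\cdot)$ with $V=e(t)-rI$, so

$$\int_{q_i}^{q(T)}(R_M+r)\,dq=\int_0^Te\,dt.$$

By completeness of the Laguerre functions, we can choose $e_n\to(2\Delta\varphi/T)\mathbf 1_{[0,T]}$ in $L^2(0,\infty)$. The right-hand side then tends to $2\Delta\varphi=\Delta\varphi+r\Delta q$, so $q_n(T)\to q_f$. Also, $|z_n(T)|\to0$ and $E_n\to\Delta\varphi^2/(rT)=Q_0$. We have proved the following.

**Theorem 1.** *For every ideal memristor, $Q_0/2\le Q_{pas}\le Q_0$. The equality $Q_{pas}=Q_{opt}$ requires $Q_{opt}\ge3Q_0/4$. Even without complete discharge, a passive generator that performs the switching must initially store at least $Q_0/4$.*

The bound $Q_{pas}\le Q_0$ is attained at constant memristance. Theorem 4 will show that the constants $1/2$ and $3/4$ are also sharp.

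### C. Memristive systems

#### 1) Positivity condition

Let $(V,I)$ be a Lipschitz protocol with $I(T)\ne0$. Because the generator ends at rest, it is convenient to count time backward:

$$v(\tau)=V(T-\tau),\qquad j(\tau)=I(T-\tau).$$

We write $(g*v)(\tau)=\int_0^\tau g(\tau')v(\tau-\tau')\,d\tau'$. Unmarked norms and inner products of functions are those of real $L^2(0,T)$. We will show that realizability is equivalent to

$$\langle g*v,\,g*j\rangle\ge0\quad\text{for all }g\in L^2(0,T).\tag{8}$$

Introduce the operators $AF=v(0)F+v'*F$ and $BF=j(0)F+j'*F$. If $F(\tau)=\int_0^\tau g$, then $g*v=AF$ and $g*j=BF$. Such $F$ are dense, so Eq. (8) says that $\langle AF,BF\rangle\ge0$ for all $F$.

The Volterra operator $B$ is invertible, and $AB^{-1}F=R_fF+k*F$. Here $R_f=v(0)/j(0)$ is the final resistance, and $k$ is the unique bounded solution of

$$v=R_fj+k*j.\tag{9}$$

Thus another form of Eq. (8) is

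$$R_f\|F\|^2+\langle F,k*F\rangle\ge0\quad\text{for all }F\in L^2(0,T).\tag{10}$$

Condition (8) is unchanged if $v$ and $j$ are exchanged, or if $v$, $j$, or $\tau$ is multiplied by a positive constant. By Eq. (10), it passes to every shorter interval $[0,T']$ of the variable $\tau$.

#### 2) Necessity

Take a realizing sequence. For its $n$th member, put $w(\tau)=z_n(T-\tau)$, $\tilde\xi=(-w',w,v_n,j_n)$, and $W=g*w$. The function $g*\tilde\xi$ takes values in $\mathcal L$, and $g*w'=W'-g\,w(0)$. The definition of $D$ gives

$$\langle g*v_n,g*j_n\rangle=\tfrac12|W(T)|^2-w(0)\cdot\int_0^TgW\,d\tau-\int_0^TD(g*\tilde\xi)\,d\tau.$$

The second term is bounded in modulus by $|z_n(T)|\,\|g\|_1^2\sqrt{2E_n}$. Since $\sqrt D$ is a seminorm on $\mathcal L$, Young's inequality bounds the last integral by $\|g\|_1^2\int_0^TD(\tilde\xi)\,d\tau$. Both bounds tend to zero by Eq. (4), and Eq. (8) follows.

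#### 3) Synthesis of the generator

Assume Eq. (10), and put $h(\tau)=R_f+\int_0^\tau k$. We claim that $h$ lies in the closed convex cone of $L^2(0,T)$ generated by the functions $\sin\omega\tau$, $\omega>0$.

If not, there is a $\psi\in L^2(0,T)$ with $\langle\psi,h\rangle<0$ and $\langle\psi,\sin\omega\tau\rangle\ge0$ for all $\omega>0$. Define $\Psi(\tau)=\int_{|\tau|}^T\psi$ for $|\tau|\le T$, and $\Psi=0$ elsewhere. Its Fourier transform is $2\langle\psi,\sin\omega\tau\rangle/\omega\ge0$, so $\Psi$ is positive definite.

The Boas–Kac theorem [15] states that a continuous positive definite function vanishing for $|\tau|\ge T$ has the form $\int F(t+\tau)\overline{F(t)}\,dt$, with a complex $F\in L^2$ supported in $[0,T]$. Writing $F=F_1+iF_2$ and using that $\Psi$ is real, we obtain

$$\langle\psi,h\rangle=R_f\Psi(0)+\int_0^Tk\Psi\,d\tau=\sum_{l=1}^2\big(R_f\|F_l\|^2+\langle F_l,k*F_l\rangle\big)\ge0.$$

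This contradiction proves the claim.

Choose finite sums $h_n=\sum_lc_l\sin\omega_l\tau\to h$ with $c_l>0$. The function $h_n$ is the voltage response to a unit current step of a series chain of parallel $LC$ resonators with

$$L_l=c_l/\omega_l,\qquad C_l=1/(c_l\omega_l).$$

Drive this chain from rest by the current $j$. Its voltage is $Bh_n$, which tends to $Bh=v$ in $L^2$. Its final energy is $E_n=\langle Bh_n,j\rangle\to\int_0^TVI\,dt$.

Take the final state, with the inductor currents reversed, as the initial state of the generator. By time reversal, if the current $I(t)$ is drawn from it, its voltage is $U_n(t)=(Bh_n)(T-t)$, and $U_n\to V$ in $L^2$.

Now connect this generator to the device, and let $(x_n,V_n,I_n)$ be the resulting solution. It exists on $[0,T]$ because the equations are locally Lipschitz, the stored energy is bounded, and $f$ grows at most linearly. The difference between the two trajectories of the chain starts from rest. Therefore

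$$\int_0^t(V_n-U_n)(I_n-I)\,dt'\le0.$$

Substitute $V_n=V+R_M(x_n)(I_n-I)+[R_M(x_n)-R_M(x)]I$. With $\|\cdot\|_t$ denoting the norm on $(0,t)$, this gives

$$\|I_n-I\|_t\le c\big(\|U_n-V\|+\|x_n-x\|_t\big),$$

where $c$ denotes constants independent of $n$ and $t$. The state equation gives $|\dot x_n-\dot x|\le c(|x_n-x|+|I_n-I|)$. Hence

$$|x_n(t)-x(t)|^2\le c\big(\|U_n-V\|^2+\|x_n-x\|_t^2\big).$$

By Gronwall's inequality, $x_n\to x$ uniformly, and then $(V_n,I_n)\to(V,I)$ in $L^2$. This completes the proof of the criterion.

**Theorem 2.** *A Lipschitz protocol with $I(T)\neq0$ is realizable if and only if Eq. (8) holds. In that case, it is realizable by series chains of lossless $LC$ resonators.*

#### 4) Frequency-domain test

From now on we use dimensionless units. Suppose that $v$ and $j$ extend continuously to $[0,\infty)$ with at most polynomial growth, and that their Laplace transforms satisfy

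$$\operatorname{Re}\big[\hat v(s)\,\overline{\hat j(s)}\big]\ge0\quad\text{for }\operatorname{Re}s>0.\tag{11}$$

Then $(\hat v-\hat j)/(\hat v+\hat j)$ is analytic and bounded by one in this half-plane. By the Paley–Wiener theorem, it is the transfer function of a causal contraction on $L^2(0,\infty)$. Causality gives $\|g*(v-j)\|\le\|g*(v+j)\|$ on $(0,T)$, which is Eq. (8).

In particular, Eq. (8) holds for

$$v=(\tau_0+\tau)^{\alpha},\quad j=(\tau_0+\tau)^{-\beta},\qquad \tau_0>0,\quad\alpha,\beta\ge0,\quad\alpha+\beta\le1.\tag{12}$$

Indeed, analytic continuation from $s>0$ gives $s\hat v(s)=\int_0^\infty(\tau_0+t/s)^\alpha e^{-t}dt$. Since $\tau_0+t/s$ lies in the right half-plane, $|\arg s\hat v|\le\alpha\pi/2$. Likewise $|\arg s\hat j|\le\beta\pi/2$, and Eq. (11) follows.

## III. Passive realization of optimal switching

### A. Ideal memristors

#### 1) Monotone memristors with a small resistance ratio

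Let $R_M$ be monotone on the switching interval, with $\rho\le4$. At constant power, $v\propto\sqrt{R_M}$ and $j\propto1/v$. By the symmetries of Eq. (8), we may assume that $j=1/v$ and that $v$ is nondecreasing from $1$ to $M=\sqrt\rho\le2$. Extend both functions by constants.

For $1\le w\le M$, let $\tau(w)$ be the first time at which $v=w$, and put $\zeta(w)=e^{-s\tau(w)}$. Put $\zeta=0$ for $M<w\le2$. Then $|\zeta|\le1$ and

$$s\hat v=1+\mu,\qquad s\hat j=1-\int_1^2\frac{\zeta\,dw}{w^2}=1-\frac\mu2-\eta,$$

where

$$\mu=\int_1^2\zeta\,dw,\qquad\eta=\int_1^2(\zeta-\mu)\Big(\frac1{w^2}-\frac12\Big)dw.$$

The Cauchy–Schwarz inequality gives $|\eta|^2\le(1-|\mu|^2)/24$. Consequently,

$$|s|^2\operatorname{Re}\big[\hat v\,\overline{\hat j}\,\big]\ge\tfrac14|1+\mu|^2+\tfrac34(1-|\mu|^2)-|1+\mu||\eta|\ge\tfrac34(1-|\mu|^2)-|\eta|^2\ge0.$$

The protocol is therefore realizable.

Next let $M>2$, and choose the time unit so that $T$ is a large integer. Take $v=1$ on $[0,1)$, $v=M$ afterward, and $j=1/v$. With $F=\int_0^\tau g$ extended by zero to $\tau<0$,

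$$g*v=F(\tau)+(M-1)F(\tau-1),\qquad g*j=F(\tau)-(1-M^{-1})F(\tau-1).$$

For $F=(-1)^{\lfloor\tau\rfloor}$, the inner product of the right-hand sides is

$$1-(T-1)(M-2)(2-M^{-1}),$$

which is negative for large $T$. By density, some $g\in L^2$ violates Eq. (8).

For this $g$, the violation persists when the jump in $v$ is replaced by a steep enough linear ramp. The relations $\dot q=1/V$ and $R_M(q(t))=V(t)^2$ then define a monotone memristor with ratio $M^2$ whose constant-power protocol is not realizable. Exchanging $v$ and $j$ gives an example for the opposite direction. Equation (6) now yields the following result.

**Theorem 3.** *Every monotone ideal memristor with $\rho\le4$ has $Q_{pas}=Q_{opt}$. For each $\rho>4$, and for both SET and RESET, there is a monotone ideal memristor with ratio $\rho$ and $Q_{pas}>Q_{opt}$.*

#### 2) SET of power-law memristors

Let $R_M=(a+bq)^p$ with $p>0$ and $b<0$. After rescaling, the remaining charge $y=q_f-q$ runs from $1$ to $0$, and

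$$R_M=(\delta+y)^p,\qquad\rho=(1+1/\delta)^p.$$

As $\delta\to0$, we have $TQ_0\to1/(p+1)$ and $TQ_{opt}\to4/(p+2)^2$.

At constant power, $(\delta+y)^{(p+2)/2}$ grows linearly in $\tau$. The protocol is then of the form (12) with $\alpha=\beta=p/(p+2)$, provided that $p\le2$. In this range, $Q_{pas}=Q_{opt}$. In the rest of this subsection, $p\ge2$.

*Upper bound.* Consider the protocol

$$\frac{dy}{d\tau}=j=\frac{y}{C\,[(\delta+y)^p-\delta^p]},\qquad y(0)=0.$$

The right-hand side extends to a smooth positive function on $0\le y\le1$. The voltage is $v=\delta^pj+y/C$, so $k=1/C$ in Eq. (9). The left-hand side of Eq. (10) equals $\delta^p\|F\|^2+(\int_0^TF)^2/(2C)$, and the protocol is realizable.

Its duration determines $C$ through

$$\frac TC=\int_0^1\frac{(\delta+y)^p-\delta^p}{y}\,dy\to\frac1p\qquad(\delta\to0).$$

Since $(\delta+y)^p-\delta^p\ge p\delta^{p-1}y$, its heat $\int_0^1v\,dy$ is at most $(1/2+\delta/p)/C$. Thus

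$$\limsup_{\delta\to0}TQ_{pas}\le\frac1{2p}.\tag{13}$$

At $\delta=0$ we have $v=y/C$, which is the discharge of a capacitor $C=pT$.

*Lower bound.* Fix $\delta>0$, and take any discharge with $q(T)$ sufficiently close to $q_f$. Its current may change sign. Let $Y(\tau)$ be $q(T)-q(T-\tau)$ truncated to the interval $[0,y_1]$, where $y_1=q(T)-q_i$. The memristance at charge $q(T)-y$ is at least $y^p$ for $0\le y\le y_1$. For $\epsilon>0$, set

$$m=\frac{p+2}2,\quad\kappa=\frac{m^2}{2m-1},\quad\sigma=\frac{Y^m}m,\quad u=|z(T-\tau)|+|z(T)|+\epsilon,\quad U=\int_0^\tau u.$$

The power in the device is at least $\sigma'^2$. The product of the charge and flux delivered during the last $\tau$ units of time is at least $Y^{p+2}/(p+1)=\kappa\sigma^2$. Equations (3) and (7) therefore give

$$uu'\ge\sigma'^2,\qquad uU\ge\kappa\sigma^2.\tag{14}$$

Put $X=\sigma(T)^2/u(T)^2$ and $J=\int_0^T\sigma^2u'u^{-3}d\tau$. Integration by parts and the second inequality in Eq. (14) give

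$$T=\int_0^T\frac{U'}u\,d\tau=\frac{U(T)}{u(T)}+\int_0^T\frac{Uu'}{u^2}\,d\tau\ge\kappa(X+J).\tag{15}$$

The first inequality gives $1\ge2\lambda\sigma'-\lambda^2uu'$ for every real $\lambda$. Choosing $\lambda=m\sigma/u^2$ and integrating, we find

$$T\ge m(X+2J)-m^2J=mX-m(m-2)J.\tag{16}$$

Multiply Eq. (15) by $m(m-2)/\kappa$, which is nonnegative because $p\ge2$, and add Eq. (16). The terms containing $J$ cancel, leaving

$$\frac{2(m-1)^2}{m}\,T\ge m(m-1)X,\qquad\text{that is,}\qquad u(T)^2\ge\frac{y_1^{p+2}}{pT}.$$

Here $u(T)=\sqrt{2E}+|z(T)|+\epsilon$. Letting $\epsilon\to0$ and passing along a sequence in Eq. (5), we obtain $TQ_{pas}\ge1/(2p)$. This matches Eq. (13).

**Theorem 4.** *Consider the SET of an ideal memristor with $R_M=(a+bq)^p$, $p>0$. If $p\le2$, then $Q_{pas}=Q_{opt}$ for every $\rho$. For all $p>0$,*

$$\lim_{\rho\to\infty}\frac{Q_{pas}}{Q_0}=\begin{cases}\dfrac{4(p+1)}{(p+2)^2},&p\le2,\\[2ex]\dfrac{p+1}{2p},&p\ge2.\end{cases}\tag{17}$$

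The limit equals $8/9$ at $p=1$ and $3/4$ at $p=2$. As $p\to\infty$, it tends to $1/2$, whereas the corresponding limit of $Q_{opt}/Q_0$ tends to zero.

#### 3) RESET of linear memristors

Let $R_M=a+bq$ with $b>0$. After rescaling, the reversed constant-power protocol is

$$v=\theta^{1/3},\quad j=\theta^{-1/3},\qquad\theta=1-\tau,\quad T=1-\epsilon,\quad\epsilon=\rho^{-3/2}.$$

Write $K=-k$. This kernel is continuous on $[0,1)$ and does not depend on $\rho$. Condition (10) becomes

$$\langle F,K*F\rangle\le\|F\|^2\quad\text{for all }F\in L^2(0,T).\tag{18}$$

We first estimate $K$. Differentiating Eq. (9) gives

$$K=G-K*j',\qquad G=j'-v'=\tfrac13\big(\theta^{-4/3}+\theta^{-2/3}\big).$$

Positivity of $K$ follows by Kaluza's argument [16]. We have $K(0)=2/3$, and $j'/j$ is increasing. As long as $K\ge0$ on $[0,\tau]$, it follows that $K*j'\le(j'/j)(K*j)=(j'/j)(j-v)$ at $\tau$. Then $K(\tau)\ge-v'+vj'/j>0$, so $K$ has no first zero. Therefore $G-G*j'\le K\le G$.

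In the integral over $\tau'$ that defines $G*j'$, put $\theta_1=1-\tau'$ and $\theta_2=\theta+\tau'$. Both lie in $(0,1]$, so $\theta_1^{2/3}+\theta_2^{2/3}\ge\theta_1+\theta_2\ge1$. Hence

$$(\theta_1\theta_2)^{-4/3}\le\theta_1^{-2/3}\theta_2^{-4/3}+\theta_1^{-4/3}\theta_2^{-2/3}.$$

The two terms on the right have equal integrals, and the first has the primitive $-3(\theta_1/\theta_2)^{1/3}/(1+\theta)$. Thus

$$G*j'\le\frac13\int_0^\tau\theta_1^{-2/3}\theta_2^{-4/3}d\tau'=\frac{\theta^{-1/3}-\theta^{1/3}}{1+\theta}\le\frac13\theta^{-2/3}.$$

With $w=\theta^{1/3}$, the last step is the inequality $(w+1)(2w-1)^2\ge0$. We conclude that

$$\tfrac13\theta^{-4/3}\le K\le\tfrac13\big(\theta^{-4/3}+\theta^{-2/3}\big).\tag{19}$$

For $\|F\|=1$, the Cauchy–Schwarz inequality on the triangle $0<\tau'<\tau<T$ gives

$$\langle F,K*F\rangle^2\le\frac1{18}\int_\epsilon^1(\theta-\epsilon)\big(\theta^{-4/3}+\theta^{-2/3}\big)^2d\theta\le\frac{0.9\rho+3\ln\rho+1.5}{18}.$$

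This is less than one at $\rho=10$, so Eq. (18) holds there.

For $\rho=70$, take

$$F(\tau)=\chi\Big(\frac\tau\epsilon\Big)+\chi\Big(\frac{T-\tau}\epsilon\Big),\qquad\chi=3\cdot\mathbf 1_{[0,2]}+\mathbf 1_{[0,20]}.$$

The two terms have disjoint supports, and $\|F\|^2=100\epsilon$. Keeping only the cross term and using Eq. (19), we get $\langle F,K*F\rangle\ge\Gamma\epsilon^{2/3}$, where

$$\Gamma=\frac13\iint\frac{\chi(t)\chi(t')\,dt\,dt'}{(1+t+t')^{4/3}}=\frac32\big(24\cdot3^{2/3}+8\cdot21^{2/3}-16-9\cdot5^{2/3}-6\cdot23^{2/3}-41^{2/3}\big)=12.12\ldots$$

Thus $\langle F,K*F\rangle/\|F\|^2>0.12\sqrt{70}>1$, and Eq. (18) fails.

Condition (18) passes to shorter intervals. By density, it also holds for a given $T<1$ if it holds for all smaller $T$. There is therefore a largest admissible ratio.

**Theorem 5.** *There is a constant $\rho_c$, with $10\le\rho_c<70$, such that the RESET of a linear ideal memristor has $Q_{pas}=Q_{opt}$ if and only if $\rho\le\rho_c$.*

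### B. Memristive systems

Finally, consider the threshold device of [3]. Its memristance is an increasing linear function of $x$. The rate $\dot x$ is proportional to $V-V_{off}$ above $V_{off}>0$, proportional to $V-V_{on}$ below $V_{on}<0$, and zero in between. We take $T$ to be the end of the pulse, omitting any idle time.

When the switching time is unrestricted, the optimal SET pulse is $V=2V_{on}$ [4]. The resistance then falls linearly in time. Up to scaling and a common sign, this is Eq. (12) with $\alpha=0$ and $\beta=1$, so the pulse is realizable.

For any allotted time, the optimal RESET pulse of [3] has

$$V=2V_{off}+c(t+t_0),\qquad I\propto\frac1{t+t_0},$$

with $c\ge0$ and $t_0>0$. After reversal and rescaling, $v=1-\gamma\tau$ and $j=1/(1-\tau)$ on $[0,1-\epsilon]$, where $0\le\gamma<1$. Since $v\ge\epsilon$, we have $\rho\le\epsilon^{-2}$. If $\rho\ge81$, the interval therefore contains $[0,8/9]$, and it suffices to violate Eq. (8) there.

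Take $F=\mathbf 1_{[0,2/9]}-\mathbf 1_{[6/9,8/9]}$. Its primitive $\Phi=\int_0^\tau F$ is nonnegative and vanishes at both ends, so $\langle\Phi,F\rangle=0$. Also, $j'*F=\Phi+j''*\Phi\ge0$. Since $AF=F-\gamma\Phi$ and $BF=F+j'*F$,

$$\langle AF,BF\rangle\le\|F\|^2+\langle F,j'*F\rangle\le\frac49+\frac4{49}-\ln\frac95<0.$$

Here $4/49$ bounds the two diagonal terms, and the logarithm is the cross term.

**Theorem 6.** *For this threshold device, the optimal SET pulse with unrestricted switching time is realizable for every $\rho$. If $\rho\ge81$, the optimal RESET pulse is not realizable for any switching time.*

## IV. Discussion

The change of behavior at $p=2$ has a simple interpretation. At infinite ratio, the constant-power SET pulse has $\hat v/\hat j\propto s^{-2p/(p+2)}$. As $p$ grows from 0 to 2, this impedance passes from a resistor to a capacitor. No passive impedance has a larger phase lag. Theorem 4 shows that the capacitor remains optimal beyond this point, even among lossy and nonreciprocal circuits and currents that change sign.

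The heat in an ideal memristor is the same for a protocol and for its time reverse. A generator distinguishes the two, because it starts charged and ends at rest. At the ratio $\rho=100$ used in the examples of [3], an $LC$ circuit can deliver the optimal SET pulse of the linear memristor with arbitrarily little waste. No passive generator can do the same for the optimal RESET pulse.

The derivation of Eq. (7) is unchanged when $V$ and $I$ are vectors and their product is a scalar product. Sharing one generator among many ideal memristors therefore cannot reduce the total heat below half the sum of their constant-voltage heats.

Our results assume ideal elements, a known device, and lossless preparation of the initial state. The lower bounds on heat do not apply to switched converters or to schemes that reuse energy left in the generator. We have not determined the exact value of $\rho_c$, the value of $Q_{pas}$ at finite ratio when it exceeds $Q_{opt}$, or the number of resonators needed for a given accuracy.

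## V. Conclusion

Optimal memristive switching can take place without a controller. The free discharge of an $LC$ circuit can approach the full saving of optimal control in the SET of a linear memristor, and in every monotone ideal memristor with $\rho\le4$. For any ideal memristor, however, the complete discharge of a passive linear time-invariant circuit saves at most half of the constant-voltage heat. A larger saving requires a driver that is nonlinear, varies in time, or retains energy for reuse.
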